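# ALMOST SURE $L_1$ CONVERGENCE OF THE $T$-STEP LOOK-AHEAD ESTIMATOR: A ONE-SIDED PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-step look-ahead estimator approximates the time $T$ density of a Markov chain by averaging the transition density over IID draws of the time $T-1$ state. Stachurski (2005) showed that, whenever the transition density exists, the $L_1$ error tends to zero almost surely. We give a short, self-contained proof of this theorem. It uses no law of large numbers and no bounded difference inequality. Beyond Markov's inequality, it needs only monotone convergence and Tonelli's theorem.

## 1. Introduction

The distribution of the state in a stochastic dynamic model can seldom be written down, but the one-step transition density often can. The look-ahead estimator of Glynn and Henderson (2001) combines this density with simulated data. Its basic guarantee is Theorem 4.1 of Stachurski (2005): at any fixed date, the estimate built from IID draws converges to the true density in $L_1$ with probability one. No continuity, boundedness or moment condition is required.

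The proofs known to us obtain this from another substantial result, either McDiarmid's inequality together with a theorem on convergence in mean, or a strong law of large numbers. This paper gives a direct proof, based on two observations. First, a density can exceed another in one place only by falling short of it elsewhere, so only shortfalls need to be controlled. Second, shortfalls of an average of nonnegative variables can be bounded in one line, however heavy the upper tail.

The proof is in Section 7 and relies only on the definitions in Section 3.

## 2. Formulation of the Problem

Let $p_T(x,\cdot)$ be the density of the state $X_T$ given $X_{T-1}=x$, and let $\varphi_T$ be the density of $X_T$. From IID copies $X_{T-1}^1,\ldots,X_{T-1}^n$ of $X_{T-1}$, form the *$T$-step look-ahead* (TSLA) estimator

$$\varphi_T^n(y):=\frac1n\sum_{m=1}^n p_T(X_{T-1}^m,y). \tag{1}$$

Averages of this form also appear in Gelfand and Smith (1990). The problem is to show that $\int|\varphi_T^n-\varphi_T|\to0$ almost surely, knowing only that each summand is a density.

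**2.1. Methods of Proof.** Three routes are available from earlier work.

(i) Stachurski (2005), following ideas in Devroye and Lugosi (2001), uses McDiarmid's inequality and the Borel–Cantelli lemma to show that the error approaches its own expectation. He then invokes Glynn and Henderson (2001, Theorem 4) to show that the expectation vanishes.

(ii) One can regard (1) as a sample mean in the Banach space $L_1$ and apply the strong law of Mourier (1953). For the function space view of look-ahead estimators, see Stachurski and Martin (2008) and Braun, Li and Stachurski (2012).

(iii) One can apply Kolmogorov's strong law at each $y$, interchange the null sets by Fubini's theorem, and finish with the lemma of Scheffé (1947). The last two steps are due to Glick (1974).

Routes (ii) and (iii) are quick to state because the probabilistic work lies in the strong law that they quote. The theorem itself contains the strong law for bounded variables (Example 6.1), so that work has to be counted. The shortest complete argument we can assemble from the literature is (iii) together with a short proof of the scalar strong law, such as Curien (2022) or Diskin and Kireeva (2026). These proofs use, respectively, random walk duality and exchangeability with a last-passage decomposition.

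In the present proof, the single line (6) takes the place of the strong law, and no null sets are interchanged. We construct a nonrandom *floor* that lies below $\varphi_T$ and carries nearly all of its mass. At each point, the estimator falls below the floor with exponentially small probability, and the bound is the same at every point. Integrating this bound gives the theorem.

The proof also retains a feature of (i) that (ii) and (iii) lack: the sample of size $n+1$ need not extend the sample of size $n$. If the sample is redrawn for each $n$, the pointwise convergence needed in (iii) can fail at every point (Example 6.2).

The ingredients are classical. The reduction to shortfalls is Scheffé's, and the exponential form of Markov's inequality is that of Chernoff (1952). Maurer (2003) uses nonnegativity to bound lower tails, assuming second moments. Pointwise Chernoff bounds for random mixtures are used in the soft covering lemma of information theory, together with truncation and a union bound (Cuff, 2016). Exponential $L_1$ bounds for kernel density estimates go back to Devroye (1983). What we contribute is the floor (4) and the resulting proof, which we have not found in the literature.

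**2.2. Stationary Distributions.** Stachurski (2005, Theorem 4.2) also treats a second estimator, which averages along one path of a positive Harris chain. Its draws are dependent, and our argument does not cover it. For the $L_1$ consistency of such estimators, see Braun, Li and Stachurski (2012).

## 3. The General Model

Let $(S,\mathscr B,\mu)$ be a $\sigma$-finite measure space. No topology is needed, so the separable, completely metrizable spaces of Stachurski (2005) are included. We write $dy$ for $\mu(dy)$, $\|f\|$ for $\int|f|\,d\mu$, and $a^+$ for $\max\{a,0\}$.

Let $(X_t)_{t\ge0}$ be a Markov chain on $S$, defined on $(\Omega,\mathscr F,\mathbb P)$, with any initial distribution. The chain need not be time homogeneous. Fix a date $T\ge1$.

**Assumption 3.1.** The transition from $T-1$ to $T$ has a density. That is, there is a $\mathscr B\otimes\mathscr B$-measurable $p_T\colon S\times S\to[0,\infty)$ with $\int p_T(x,y)\,dy=1$ for all $x\in S$ and

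$$\mathbb P\{X_T\in B\mid X_{T-1}\}=\int_B p_T(X_{T-1},y)\,dy,\qquad B\in\mathscr B.$$

Taking expectations and applying Tonelli's theorem shows that $X_T$ has the density

$$\varphi_T(y):=\mathbb E\,p_T(X_{T-1},y). \tag{2}$$

This function integrates to one, and so is finite $\mu$-almost everywhere.

For each $n$, the TSLA $\varphi_T^n$ is defined by (1), using $n$ IID copies of $X_{T-1}$ on $(\Omega,\mathscr F,\mathbb P)$. The samples used for different $n$ may be nested, independent, or related in any other way. Every realization of $\varphi_T^n$ is a density.

## 4. Almost Sure Global Convergence

The following is Theorem 4.1 of Stachurski (2005).

**Theorem 4.1.** *Under Assumption 3.1, the TSLA satisfies*

$$\lim_{n\to\infty}\|\varphi_T^n-\varphi_T\|=0\quad\text{almost surely}. \tag{3}$$

The proof compares $\varphi_T^n$ with the floor

$$\ell_\lambda(y):=\frac{1-\mathbb E\,e^{-\lambda p_T(X_{T-1},y)}}{\lambda}-\lambda,\qquad\lambda>0. \tag{4}$$

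The first term is a damped version of the mean (2). Subtracting $\lambda$ leaves a margin for sampling error. Let

$$\delta(\lambda):=1-\int\ell_\lambda^+(y)\,dy$$

be the mass that the floor misses. We will see that $\delta(\lambda)\downarrow0$ as $\lambda\downarrow0$.

## 5. Rates of Convergence

The proof also gives finite sample bounds.

**Corollary 5.1.** *Under Assumption 3.1, for all $n\ge1$ and $\lambda>0$,*

$$\mathbb E\|\varphi_T^n-\varphi_T\|\le2\delta(\lambda)+2e^{-n\lambda^2}.$$

*Moreover, if $\varepsilon>0$ and $\lambda$ is small enough that $\delta(\lambda)\le\varepsilon/4$, then*

$$\mathbb P\{\|\varphi_T^n-\varphi_T\|>\varepsilon\}\le\frac4\varepsilon\,e^{-n\lambda^2}.$$

Letting $n\to\infty$ and then $\lambda\downarrow0$ in the first bound gives convergence in mean. Thus the result that route (i) imports is a by-product here. The function $\delta$ depends on the model, and these bounds do not replace the $O(n^{-1/2})$ rates that Stachurski (2005) obtains under further hypotheses.

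## 6. Examples and Applications

Two examples support the comparisons in Section 2.1. In both, $S=[0,1]$, $\mu$ is Lebesgue measure, and $T=1$.

**Example 6.1.** Let $p_1(x,y)=2x$ for $y\le1/2$ and $p_1(x,y)=2(1-x)$ for $y>1/2$. Then

$$\|\varphi_1^n-\varphi_1\|=2\,\Big|\frac1n\sum_{m=1}^nX_0^m-\mathbb EX_0\Big|.$$

Since the distribution of $X_0$ is arbitrary, Theorem 4.1 contains the strong law for bounded IID variables.

**Example 6.2.** Let $X_0$ be uniform. With $u:=(y-x)\bmod1$, set $p_1(x,y)=1/(2\sqrt u)$ for $u>0$ and $p_1(x,y)=0$ for $u=0$. Then $\varphi_1\equiv1$, and $\mathbb P\{p_1(X_0,y)>2n\}=1/(16n^2)$ for every $y$. One summand above $2n$ forces $\varphi_1^n(y)>2$, so

$$\mathbb P\{\varphi_1^n(y)>2\}\ge1-\Big(1-\frac1{16n^2}\Big)^n\ge1-e^{-1/(16n)}\ge\frac1{32n}.$$

Suppose that an independent sample is drawn for each $n$. By the second Borel–Cantelli lemma, for each $y$, almost surely $\varphi_1^n(y)>2$ infinitely often. Almost sure pointwise convergence therefore fails at every $y$, although (3) holds.

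## 7. Proofs

We drop the time subscripts, writing $p$, $\varphi$, $\varphi^n$ and $X$ for $p_T$, $\varphi_T$, $\varphi_T^n$ and $X_{T-1}$. Since $p$ is jointly measurable, Tonelli's theorem supplies the measurability of all integrals below.

*Proof of Theorem 4.1.* For $t\ge0$, the quantity $(1-e^{-\lambda t})/\lambda=\int_0^te^{-\lambda s}ds$ increases to $t$ as $\lambda\downarrow0$. By monotone convergence, applied first to $\mathbb P$ and then to $\mu$,

$$\ell_\lambda^+\uparrow\varphi\quad\text{and}\quad\delta(\lambda)\downarrow0\qquad\text{as }\lambda\downarrow0. \tag{5}$$

Fix $\lambda>0$ and write $\ell=\ell_\lambda$. Definition (4) says that $\mathbb Ee^{-\lambda p(X,y)}=1-\lambda\ell(y)-\lambda^2$, which is at most $e^{-\lambda\ell(y)-\lambda^2}$. By Markov's inequality and independence, for every $y$,

$$\mathbb P\{\varphi^n(y)<\ell(y)\}\le\mathbb E\,e^{n\lambda(\ell(y)-\varphi^n(y))}=\Big(e^{\lambda\ell(y)}\,\mathbb Ee^{-\lambda p(X,y)}\Big)^n\le e^{-n\lambda^2}. \tag{6}$$

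Let $M_n:=\int_{\{\varphi^n<\ell\}}\varphi(y)\,dy$. By Tonelli's theorem and (6), $\mathbb EM_n\le e^{-n\lambda^2}$. Hence $\sum_nM_n$ has finite expectation, and so $M_n\to0$ almost surely.

The shortfall $(\varphi-\varphi^n)^+$ is at most $\varphi$ everywhere. Where $\varphi^n\ge\ell$, it is at most $\varphi-\ell^+$, because there $\varphi^n\ge\ell^+$, while $\varphi\ge\ell^+$ everywhere by (5). Since $\varphi$ and $\varphi^n$ both integrate to one,

$$\tfrac12\|\varphi^n-\varphi\|=\int(\varphi-\varphi^n)^+\,dy\le\int(\varphi-\ell^+)\,dy+M_n=\delta(\lambda)+M_n. \tag{7}$$

Thus $\limsup_n\|\varphi^n-\varphi\|\le2\delta(\lambda)$ almost surely. Take $\lambda=1,\frac12,\frac13,\ldots$ and apply (5). $\square$

*Proof of Corollary 5.1.* For the first bound, take expectations in (7) and use $\mathbb EM_n\le e^{-n\lambda^2}$. For the second, if $\delta(\lambda)\le\varepsilon/4$, then (7) shows that $\|\varphi^n-\varphi\|>\varepsilon$ implies $M_n>\varepsilon/4$. Now apply Markov's inequality. $\square$
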